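# Parameter Counts on Affine Subspaces Determine ReLU Interpolation up to a Constant Factor in Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor in the widths, which fully connected ReLU networks can learn all real targets exactly on a given set of distinct inputs. The weights are unrestricted reals. The number of samples, their position, the input and output dimensions, and the depth are arbitrary. Let $\alpha$ be the largest ratio $|S|/(1+\dim\operatorname{aff}S)$ over subsets $S$ of the inputs. With affine output weights, a fixed hidden layer needs at least $\alpha$ nodes. We prove that $20\alpha$ nodes, chosen from the inputs, suffice for the hard limit, the ReLU, and every activation with an isolated, non-removable failure of smoothness. We deduce that any fully connected ReLU architecture passing the necessary parameter counts learns all targets once its widths are multiplied by 90. For one hidden ReLU layer with arbitrary weight sharing and a fixed linear read-out, we also determine the dimension of the set of attainable outputs within a factor of 1000.

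**Keywords:** feedforward networks, affine output weights, hidden node numbers, exact interpolation, Sylvester–Gallai theorems.

## 1 Introduction

A single-hidden layer feedforward network (SLFN) with $N$ hidden nodes and a continuous non-polynomial activation can learn any $N$ distinct samples [1,2]. Fewer nodes suffice when the inputs are well spread in $\mathbf R^n$. For inputs in general position, Baum [3] realized all binary targets with about $N/n$ threshold nodes, and Bubeck *et al.* [4] realized all real targets with $4\lceil N/n\rceil$ ReLU nodes. Madden and Thrampoulidis [5] obtained about $2N/n$ for generic inputs. Wang *et al.* [6] proposed the generalized SLFN (GSLFN), whose output weights are affine functions of the input. They asserted that $L$ random smooth nodes learn $L(n+1)$ samples under a mere distinctness condition on the coordinates. This fails for collinear inputs, where the rank of their matrix is at most $2L$. Their question nevertheless stands: how many nodes does an *arbitrary* set of inputs need?

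The question matters because binary, one-hot and sparse inputs are often far from general position. For cubes and other product sets, the relevant hard-limit matrices have been studied through error-correcting codes [7,8]. For deeper networks, there are worst-case bounds over all inputs [9], and bounds that use separation and finitely many labels [10,11]. We know of no published matching bounds for each individual input set. For one layer and one output, the construction of [4] can be applied repeatedly to the flats found by Hansen, Bonnice and Edelstein [12,13], but this loses a factor $\log n$.

In this paper, we show that for fully connected ReLU networks the only obstructions, up to an absolute constant in the widths, are parameter counts on affine subspaces and at narrow layers (Theorem 4). The core is a geometric statement. Every finite set can be ordered and colored with at most $20\alpha$ colors so that no point lies in the affine hull of the earlier points of any one color (Theorem 1). Each color becomes one hidden node of a GSLFN, or two of an SLFN (Theorems 2 and 3). These nodes are constructed from the data rather than drawn at random. A second argument treats one hidden layer with shared weights and a fixed read-out (Theorem 5). There it determines the dimension of the attainable outputs up to a constant. For pooled networks, it determines the interpolating width up to a factor $O(\log(n+1))$.

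## 2 Preliminaries

Let $X=\{\mathbf x_1,\dots,\mathbf x_N\}\subset\mathbf R^n$ be distinct inputs with targets in $\mathbf R^m$. A network *learns* the targets if it reproduces them with zero error. An SLFN computes $\sum_{i=1}^L\boldsymbol\beta_i\,g(\mathbf a_i\cdot\mathbf x+b_i)$ with constant $\boldsymbol\beta_i\in\mathbf R^m$. In a GSLFN [6], each $\boldsymbol\beta_i$ is an affine function of $\mathbf x$. With its hidden nodes fixed, a GSLFN learns all targets if and only if

$$\mathbf G=\big[\,g(\mathbf a_i\cdot\mathbf x_k+b_i)\,\bar{\mathbf x}_k^{\mathrm T}\,\big]_{k\le N,\ i\le L},\qquad \bar{\mathbf x}_k=(1,\mathbf x_k), \tag{1}$$

has rank $N$.

When taking spans we identify $\mathbf x_k$ with $\bar{\mathbf x}_k$. These vectors are nonzero and pairwise non-parallel. Write $\langle S\rangle$ for the linear span of $S$, $r(S)$ for its dimension, and $r_Z(S)$ for its dimension modulo a subspace $Z$. The *density* of $X$ is

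$$\alpha=\alpha(X)=\max_{\emptyset\ne S\subseteq X}\frac{|S|}{r(S)}. \tag{2}$$

It equals $\max\{1,N/(n+1)\}$ in general position, and $N/2$ for $N\ge2$ collinear points.

We say that $g$ has a *break point* at $b$ if, for some $\delta>0$, it is $C^\infty$ on $0<|t-b|<\delta$, but it agrees on no punctured neighborhood of $b$ with a function that is $C^\infty$ across $b$. The hard limit, the ReLU $t_+=\max\{t,0\}$, its positive integer powers, the leaky ReLU and the ELU all have break points.

For a finite family $K$ of nonzero vectors, let $\mathcal P(K)$ be the set of weights $z\ge0$ such that $z(S):=\sum_{k\in S}z_k\le r(S)$ for all $S\subseteq K$.

**Lemma 1.** (Edmonds; see [14])

(a) The largest subfamily of $K$ that is a union of $\kappa$ independent sets has size $\min_{S}\big(|K\setminus S|+\kappa r(S)\big)$.

(b) $\mathcal P(K)$ is the convex hull of the indicator vectors of the independent sets.

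(c) For two matroids on $K$ with rank functions $r'$ and $r''$, the largest common independent set has size $\min_S\big(r'(S)+r''(K\setminus S)\big)$. □

The next lemma is a form of the theorems of Barthe [15] and Forster [16]. We include its short proof.

**Lemma 2.** Let $K=(x_k)$ be a finite family of nonzero vectors in a Euclidean space, $z\in\mathcal P(K)$ and $\varepsilon>0$. There is an invertible $T$ such that the unit vectors $\hat x_k=Tx_k/|Tx_k|$ satisfy $\sum_kz_k(\hat x_k\cdot v)^2\le1+\varepsilon$ for every unit vector $v$.

*Proof.* Write $z$ as a convex combination of independent sets, and complete each to a basis by adding new vectors. It suffices to treat this enlarged weighted family. By Hadamard's inequality,
$$\Psi(T)=\sum_k z_k\log|Tx_k|^2-\log\det(T^{\mathrm T}T)$$
is bounded below. If the conclusion fails for $T$ and $v$, replacing $T$ by $(I-tvv^{\mathrm T})^{1/2}T$ changes $\Psi$ by at most $-t(1+\varepsilon)-\log(1-t)$. For small $t=t(\varepsilon)>0$ this is a negative constant. Hence any $T$ with $\Psi(T)$ close enough to the infimum works. □

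## 3 Triangular Colorings

A *triangular coloring* of $X$ is an ordering together with a coloring such that no point lies in the span of the earlier points of any one color. In matroid language, no color class contains a broken circuit, where a circuit is broken by removing its last point.

For induction we need a relative version. Let $Z,F$ be subspaces, and put $F_L=F$ and $F_i=0$ for $i<L$. A *$(Z,F)$-coloring* of $R\subseteq X$ with $L$ colors is an ordering and a coloring such that, for each color $i$,

- (A) no point of $R$ lies in the sum of $F_i$ and the span of the earlier points of color $i$;
- (B) the points of color $i$ are linearly independent modulo $Z+F_i$.

**Lemma 3.** Let $R$ be the disjoint union of $S$ and $T$. A $(Z+\langle S\rangle,F)$-coloring of $T$, followed by a $(Z,F)$-coloring of $S$, is a $(Z,F)$-coloring of $R$.

*Proof.* The points of $T$ of color $i$ are independent modulo $Z+F_i+\langle S\rangle$. They therefore have zero coefficients in any relation violating (B), or violating (A) at a point of $S$. Such a relation would contradict the coloring of $S$. At the points of $T$, condition (A) is unchanged. □

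We also need two incidence bounds. Let $K$ be a finite set of nonzero, pairwise non-parallel real vectors. A *line* is the intersection of $K$ with the plane spanned by two of its points. Put
$$\operatorname{loss}(x)=\sum_{\text{lines }\lambda\ni x}(|\lambda|-2).$$
The Gram matrix of $s$ unit vectors in a plane has trace $s$ and rank at most two, so

$$\sum_{i\ne j}(\hat x_i\cdot\hat x_j)^2\ge s(s-2)/2. \tag{3}$$

The first bound is a quantitative Sylvester–Gallai theorem in the spirit of [17,18]. It is essentially the equal-weight case of the inequality of de Borbon and Panov [19].

**Lemma 4.** Let $Z$ be a subspace and $K'=K\setminus Z$. If $|S|\le\kappa\,r_Z(S)$ for all $S\subseteq K'$, then $\sum_{x\in K'}\operatorname{loss}(x)\le2(\kappa-1)|K'|$.

*Proof.* Apply Lemma 2, with weights $1/\kappa$, to the images of $K'$ modulo $Z$. This gives
$$\sum_{x\ne y}(\hat x\cdot\hat y)^2\le\big((1+\varepsilon)\kappa-1\big)|K'|.$$
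Consider a line with $s\ge1$ points in $K'$. If it has no point in $Z$, it contributes $s(s-2)$ to the total loss, and by (3) at least half as much to the displayed sum. Otherwise it has exactly one point in $Z$. Its other points are then parallel modulo $Z$, and it contributes $s(s-1)$ to both sums. Add over all lines and let $\varepsilon\to0$. □

The second bound allows unequal weights and is used only for Theorem 5. Write $w'(S)=w(S)-\max_{k\in S}w_k$. This equals $\min_{k\in S}w(S\setminus\{k\})$, and it is nondecreasing in both $S$ and $w\ge0$.

**Lemma 5.** If $K\ne\emptyset$ and $w\in\mathcal P(K)$, some $k\in K$ satisfies $\sum_{\lambda\ni k,\ |\lambda|\ge3}w'(\lambda)\le64$.

*Proof.* Let $u$ maximize $\sum_k\log u_k$ on $\mathcal P(K)$. First-order optimality gives $\sum_kw_k/u_k\le|K|$.

Let $u_\lambda$ be the maximum of $u$ on a line $\lambda$. At most one point of $\lambda$ has a smaller weight. Indeed, suppose $i,j,k\in\lambda$ are distinct and $u_i,u_j<u_k$. Shifting a little weight from $k$ to $i$ would increase the objective, so some set with $u(S)=r(S)$ contains $i$ but not $k$. The same holds for $j$. By submodularity, the union of these two sets also satisfies $u(S)=r(S)$. It spans $k$ without containing it, which is impossible since $u_k>0$.

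Apply Lemma 2 to $z=(u+w)/2$, and put $c_{ij}=(\hat x_i\cdot\hat x_j)^2$. Then

$$\sum_{i\ne j}\frac{z_i}{u_i}\,z_jc_{ij}\le(1+\varepsilon)\sum_i\frac{z_i}{u_i}\le(1+\varepsilon)|K|. \tag{4}$$

We show that a line $\lambda$ with $s\ge3$ points contributes at least $s\,w'(\lambda)/64$ to the left side. By (3), any three of its points satisfy $c_{ij}+c_{ik}+c_{jk}\ge3/4$.

If $s=3$, we use $z_i/u_i\ge1/2$. The contribution is at least
$$\tfrac12\sum_{i<j}(z_i+z_j)c_{ij}\ge\tfrac38z'(\lambda)\ge\tfrac3{16}w'(\lambda).$$

If $s\ge4$, we sum over ordered triples of distinct points of $\lambda$:
$$z(\lambda)\sum_{i\ne j}z_iz_jc_{ij}\ \ge\ \frac14\sum_{i,j,k}z_iz_jz_k\ \ge\ \frac14\,z(\lambda)\,z'(\lambda)\,\frac{(s-3)u_\lambda}2.$$
Since $u_i\le u_\lambda$, the contribution is at least $(s-3)z'(\lambda)/8\ge s\,w'(\lambda)/64$.

Letting $\varepsilon\to0$ in (4) gives $\sum_{|\lambda|\ge3}|\lambda|\,w'(\lambda)\le64|K|$. Now average over $k$. □

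## 4 Main Results

**Theorem 1.** Every nonempty finite set $X\subset\mathbf R^n$ has a triangular coloring with at most $\lceil20\alpha\rceil-19$ colors.

*Proof.* For $L\ge1$ put $\mu=(L+19)/20$ and $\mu'=\mu-1/20$. Let $R\subseteq X$, and let $Z,F$ be subspaces with $R\cap F=\emptyset$. Group the points of $R$ into *classes* of vectors that are parallel modulo $F$. For $S\subseteq R$ define
$$h(S)=r_Z(S)-r_{Z+F}(S),\qquad d(S)=|S|-\#\{\text{classes meeting }S\}.$$
Both functions are nonnegative and nondecreasing in $S$, and both vanish when $F=0$. Set

$$e(S)=|S|-\mu\,r_Z(S)+\frac{4\mu\,h(S)+3\,d(S)}{20\mu'}. \tag{5}$$

*Claim. Suppose that $e(S)<1$ for all $S\subseteq R$, and that $F=0$ if $L=1$. Then $R$ has a $(Z,F)$-coloring with $L$ colors.*

The theorem is the case $R=X$, $Z=F=0$ and $L=\lceil20\alpha\rceil-19$, for which $\mu\ge\alpha$.

We prove the claim by induction on $L$, and for fixed $L$ on $|R|$. The empty set is trivial. If $L=1$, the hypothesis says that $R$ is independent modulo $Z$, and any order works. Let $L\ge2$ and $R\neq\emptyset$.

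*Case 1: some nonempty proper subset $S$ has $e(S)\ge0$.* Let $e^*$ be the function (5) on $R\setminus S$, with $Z$ replaced by $Z+\langle S\rangle$. The new ranks of a set $T\subseteq R\setminus S$ are the increments of the old ranks from $S$ to $S\cup T$. Also $d(T)\le d(S\cup T)-d(S)$. Hence
$$e^*(T)\le e(S\cup T)-e(S)<1.$$
Color $R\setminus S$ and $S$ by induction, and apply Lemma 3.

*Case 2: $|R|<\mu'r_Z(R)+1$.* If the maximum of $|S|-\mu'r_Z(S)$ over $S\subseteq R$ is less than one, take $S=\emptyset$. Otherwise take a maximizer. In both cases $S\ne R$, and
$$|T|<\mu'\,r_{Z+\langle S\rangle}(T)+1\qquad\text{for all }T\subseteq R\setminus S.$$
By induction on $L$, the set $R\setminus S$ has a $(Z+\langle S\rangle,0)$-coloring with $L-1$ colors. Since $R\cap F=\emptyset$, this is also a $(Z+\langle S\rangle,F)$-coloring in which color $L$ is unused. Color $S$ by induction and apply Lemma 3.

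*Case 3: $|R|\ge\mu'r_Z(R)+1$, and $e(S)\le0$ for every proper subset $S$.* We find a point that can be placed first, with color $L$. Write $\rho=r_Z(R)$. From $e(R)<1$ we obtain

$$4\mu\,h(R)+3\,d(R)<\mu'\rho<|R|. \tag{6}$$

In particular, $4h(R)\le\rho-1$.

Put $\kappa=(4\mu+2)/3$, and let $D\subseteq R$ maximize $|D|-\kappa\,r_{Z+F}(D)$. The maximum is nonnegative, whereas
$$\kappa\,r_{Z+F}(R)\ge\kappa\,\frac{3\rho+1}4\ge\mu\rho+1>|R|.$$
So $D\ne R$, and $e(D)\le0$. It follows that
$$|D|\le\mu\,r_{Z+F}(D)+\mu\,h(R)\le\tfrac34|D|+\mu\,h(R),$$
that is, $|D|\le4\mu\,h(R)$.

Let $Z^*=Z+F+\langle D\rangle$. By the choice of $D$, we have $|T|\le\kappa\,r_{Z^*}(T)$ for all $T\subseteq R\setminus D$. In particular $D=R\cap Z^*$, so $D$ is a union of classes. Let $p$ be the number of classes outside $D$. By (6),
$$p\ge|R|-|D|-d(R)>2\,d(R).$$
At most $d(R)$ classes have more than one point. Hence more than $p/2$ of the classes outside $D$ are singletons.

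Apply Lemma 4 in $\mathbf R^{n+1}/F$, with one vector for each class and with the subspace $Z^*/F$. We obtain a singleton class $\{x\}$ outside $Z^*$ with
$$\operatorname{loss}(x)\le4(\kappa-1)=(16\mu-4)/3.$$

Now replace $F$ by $F+\langle x\rangle$. This space contains no point of $R\setminus\{x\}$, because $\{x\}$ is a whole class. For $S\subseteq R\setminus\{x\}$, the value $h(S)$ grows by at most one. Two classes merge only if they lie on a line through $x$, so $d(S)$ grows by at most $\operatorname{loss}(x)$. Since $e(S)\le0$ before the replacement, afterwards
$$e(S)\le\frac{4\mu+(16\mu-4)}{20\mu-1}<1.$$
By induction, $R\setminus\{x\}$ has a $(Z,F+\langle x\rangle)$-coloring. Since $x\notin Z+F$, placing $x$ first with color $L$ gives a $(Z,F)$-coloring of $R$. □

We next turn colors into hidden nodes.

**Theorem 2.** Let $X$ be any set of $N$ distinct inputs. For any activation, $\operatorname{rank}\mathbf G=N$ requires $L\ge\alpha$. If $g$ has a break point, there are $L\le20\alpha$ hidden nodes, depending only on $X$ and $g$, for which $\operatorname{rank}\mathbf G=N$. The resulting GSLFN learns all targets, for any number of outputs.

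*Proof.* The rows of $\mathbf G$ indexed by $S$ have rank at most $L\,r(S)$. This gives the lower bound.

Let $b$ be a break point, with $\delta$ as in Section 2. Number the inputs in the order of a triangular coloring $\chi$ with $L\le20\alpha$ colors. Each color class is independent. So there is an affine function $v_k$ that equals one at $\mathbf x_k$ and vanishes at the other points of color $\chi(k)$.

For $k=N,N-1,\dots,0$ we construct affine functions $\ell_1,\dots,\ell_L$, of absolute value less than $\delta$ on $X$, such that

1. $\ell_{\chi(j)}(\mathbf x_j)=0$ for $j\le k$;
2. $\ell_i(\mathbf x_j)\ne0$ for all $i$ and all $j>k$;
3. $\Delta_k:=\det\big[g(b+\ell_{\chi(l)}(\mathbf x_j))\,v_l(\mathbf x_j)\big]_{j,l>k}\ne0$.

For $k=N$, take all $\ell_i=0$. Suppose the conditions hold for some $k\ge1$, and let $i=\chi(k)$.

For each color $i'\ne i$, triangularity provides an affine function that vanishes at the points of color $i'$ preceding $\mathbf x_k$, but not at $\mathbf x_k$. Adding a small multiple of it to $\ell_{i'}$ ensures $\ell_{i'}(\mathbf x_k)\ne0$ and preserves all three conditions.

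Next replace $\ell_i$ by $\ell_i+tv_k$. For small $t\ne0$, conditions 1 and 2 hold for $k-1$. In row $k$ of the matrix defining $\Delta_{k-1}$, the diagonal entry is $g(b+t)$, and the entries in the other columns of color $i$ are zero. All remaining entries of the matrix are $C^\infty$ in $t$ near zero. Therefore
$$\Delta_{k-1}(t)=g(b+t)\,\Delta_k(t)+E(t),$$
where $\Delta_k$ and $E$ are $C^\infty$ near zero and $\Delta_k(0)\ne0$. If $\Delta_{k-1}(t)$ vanished for all small $t\ne0$, then $g(b+t)$ would agree there with the smooth function $-E/\Delta_k$. This is excluded at a break point, so some small $t\ne0$ gives condition 3.

For $k=0$, the columns in condition 3 are linear combinations of the columns of $\mathbf G$ for the nodes $g(b+\ell_i)$. Hence $\operatorname{rank}\mathbf G=N$. □

Constant output weights cost a factor of two, by the doubling device used in [4,5].

**Theorem 3.** Let $g$ be continuous with a break point, and let $m=1$. On any set of distinct inputs, an SLFN with at most $40\alpha$ tunable hidden nodes learns all targets. If $g$ is locally Lipschitz, at least $\alpha/2$ nodes are necessary. For the ReLU, at least $\alpha$ are necessary.

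*Proof.* Since $g$ is continuous, $g'$ also has a break point at $b$. Apply the construction of Theorem 2 to $g'$, obtaining $\ell^0=(\ell_1^0,\dots,\ell_L^0)$. The map
$$\Phi(\ell)=\Big(\sum_ig(b+\ell_i(\mathbf x_k))\Big)_{k\le N}$$
is smooth near $\ell^0$, and its Jacobian there is the matrix (1) for $g'$, which has rank $N$. So the values $\Phi(\ell)-\Phi(\ell^0)$ cover a neighborhood of zero. They are outputs of an SLFN with $2L$ nodes, and scaling the output weights gives all targets.

Conversely, the outputs on $S$ depend on $L(r(S)+1)\le2L\,r(S)$ parameters. A locally Lipschitz map cannot raise dimension, so $|S|\le2L\,r(S)$. For the ReLU, homogeneity lets us take the output weights to be $\pm1$, which gives $|S|\le L\,r(S)$. □

Consider now fully connected ReLU networks with hidden widths $n_1,\dots,n_J\ge1$. Hidden nodes have biases, and the $m$ outputs are linear combinations of the last hidden layer. Put $n_{J+1}=m$, and let
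$$P_j=\sum_{i=j}^Jn_in_{i+1}$$
be the number of connections after hidden layer $j$.

**Theorem 4.** Let $X$ be any set of $N$ distinct inputs, and consider the conditions

$$m|S|\le n_1r(S)+P_1\quad(S\subseteq X),\qquad\quad (m-n_j)N\le P_j\quad(1\le j\le J). \tag{7}$$

(i) If (7) fails, the targets learned with widths $n_1,\dots,n_J$ form a set of Lebesgue measure zero.

(ii) If (7) holds, the network with widths $90n_1,\dots,90n_J$ learns all targets.

*Proof.* (i) By homogeneity, the vector of incoming weights and bias of each hidden node after layer $j$ can be normalized to a unit sphere. The part of the network after layer $j$ is then parametrized by a manifold of dimension $P_j$. The values of layer 1 on $S$ depend on $n_1r(S)$ parameters, and the values of layer $j$ on $X$ are $n_jN$ numbers. If (7) fails, the outputs on $S$ or on $X$ therefore lie in a locally Lipschitz image of a manifold of too small a dimension.

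(ii) We first choose an index $j$ and a set $Y\subseteq X$ such that

$$n_i>m/2\quad(i>j),\qquad |Y|\le2P_j/m, \tag{8}$$

and reduce to targets that vanish outside $Y$.

If some hidden width is at most $m/2$, let $j$ be the last such layer and take $Y=X$. The second condition in (7) gives (8).

Otherwise take $j=1$ and $\kappa=\lceil n_1/m\rceil\le2n_1/m$. By Lemma 1(a) and (7), there is a set $Y$ with $|Y|\le P_1/m$ and $\alpha(X\setminus Y)\le\kappa$. Apply Theorem 3 to each output. It learns the targets on $X\setminus Y$ with at most $40\kappa m\le80n_1$ nodes in layer 1. Subtract the resulting function from the targets.

The remaining targets are stored in the later connections, by a variant of the construction in [9]. Choose an affine function $t$ that is positive and injective on $X$. One node per layer carries its value forward. Put $q_i=\lceil2n_{i+1}/m\rceil$. By (8), we can split $Y$ into sets $Y_j,\dots,Y_J$ with $|Y_i|\le n_iq_i$.

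For $j\le i<J$, cut the range of $t$ into at most $n_i$ intervals, each containing at most $q_i$ points of $Y_i$. In layer $i$, place two nodes $(t-\tau)_+$ with distinct knots just before the first input of each interval. On $X$, these at most $2n_i$ nodes span all functions that are affine in $t$ on each interval.

Fix $l\le q_i$ and one output coordinate. On an interval whose $l$th point of $Y_i$ is $y$, let $\phi=t-t(y)$. On the same interval, let $\psi^+$ and $\psi^-$ be the positive and negative parts of the remaining target at $y$. On intervals with no $l$th point, put $\phi=1$ and $\psi^\pm=0$. For large $C$, four nodes of layer $i+1$ compute
$$(C\phi+\psi^+)_++(C\phi-\psi^+)_+-(C\phi+\psi^-)_+-(C\phi-\psi^-)_+ .$$
This equals the remaining target at the selected points and vanishes at all other inputs. In total, $Y_i$ uses $4mq_i\le16n_{i+1}$ nodes of layer $i+1$.

The set $Y_J$ has at most $2n_J$ points. Each is isolated by a hat function of $t$ made of three nodes in layer $J$, and its target is written in the output weights. Finally, each layer $i>j$ forwards the sum of the contributions of earlier layers, using $s=s_+-(-s)_+$ and $2m<4n_i$ nodes.

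Layer 1 uses at most $89n_1$ nodes, and every other layer uses at most $29n_i$. □

**Corollary 1.** Up to absolute constant factors, the least number of hidden ReLU nodes with which a fully connected network learns all targets in $\mathbf R^m$ on $X$ is
$$\max_{S\ne\emptyset}\ \frac{m|S|}{r(S)+m}$$
for one hidden layer, and
$$\max_{S\ne\emptyset}\ \min\Big\{|S|,\ \frac{m|S|}{r(S)},\ \sqrt{m|S|}\Big\}$$
if the depth is unrestricted. Two hidden layers attain the latter order.

*Proof.* For $J=1$, the first condition in (7) implies the second, since $r(X)\le N$. This gives the first formula.

For a network with $L$ hidden nodes in total, (7) implies $m|S|\le Lr(S)+L^2+Lm$. So $L$ is at least one third of the second expression. Conversely, let $L$ be its ceiling. The widths $(L,L)$ satisfy the first condition in (7). The second is trivial if $L\ge m$. If $L<m$, the choice $S=X$ shows $N\le L$, and it holds again. □

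Finally, we allow shared weights. In one hidden layer, with any pattern of sparsity or weight sharing, every preactivation is a linear form in the weight vector $\theta$. With a fixed linear read-out, the vector of all outputs on the data is a linear combination of ReLUs of these forms. Using $t_+=(t+|t|)/2$ and collecting parallel forms, we can write it as

$$\Phi(\theta)=B\theta+\sum_k\mathbf c_k\,|\xi_k\cdot\theta|, \tag{9}$$

with nonzero, pairwise non-parallel $\xi_k$. Let $\nu$ be the largest size of an index set on which both the $\mathbf c_k$ and the $\xi_k$ are linearly independent. By the Cauchy–Binet formula, $\nu$ is the maximum rank of
$$M(y)=\sum_ky_k\,\mathbf c_k\xi_k^{\mathrm T}$$
over real or complex $y$ (see [20]). Let $\nu_B$ be the maximum rank of $B+M(y)$. The dimension of the image of $\Phi$ is its largest Jacobian rank, which we denote by $\dim\Phi$.

**Theorem 5.** Every map of the form (9) satisfies $\dim\Phi\ge\nu/958$. Consequently,
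$$\nu_B/1000\le\dim\Phi\le\nu_B.$$

*Proof.* Each Jacobian has the form $B+M(y^0)$. Hence $\dim\Phi\le\nu_B\le\dim\Phi+\nu$, and the second assertion follows from the first.

We prove the first by induction on the number of terms. Discard the terms with $\mathbf c_k=0$, and assume $\nu\ge1$.

*Step 1: restriction to a hyperplane.* For an index $k$, restrict $\Phi$ to $H=\xi_k^\perp$ and reduce its values modulo $\mathbf c_k$. Call the result $\Phi_k$. On each line $\lambda$ through $\xi_k$, the other forms restrict to nonzero multiples $\gamma_p\xi_\lambda$ of a single form. So $\Phi_k$ has the form (9), with one term for each such line and coefficient $\sum_{p\in\lambda\setminus\{k\}}|\gamma_p|\mathbf c_p$.

Let $W_k$ be the space of complex $y$ for which $y_p\operatorname{sign}\gamma_p$ is constant on each set $\lambda\setminus\{k\}$. Write the maximum rank of $M$ on $W_k$ as $\nu-D_k$. Restricting to $H$ and reducing modulo $\mathbf c_k$ each cost at most one in rank. Hence the value of $\nu$ for $\Phi_k$ is at least $\nu-D_k-2$.

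Moreover, $\dim\Phi\ge\dim\Phi_k+1$. To see this, take a point of $H$ that lies on no other hyperplane $\xi_p^\perp$ and where $\Phi_k$ has maximal Jacobian rank. Choose a nonzero minor of that order. Border it with a direction transverse to $H$ and an output functional not vanishing on $\mathbf c_k$. The two adjacent Jacobians of $\Phi$ differ by $2\mathbf c_k\xi_k^{\mathrm T}$, so their bordered minors differ by a nonzero amount. One of them is therefore nonzero.

It remains to find $k$ with $D_k\le956$.

*Step 2: choice of weights.* Let $Q(y)$ be a nonzero $\nu\times\nu$ minor of $M(y)$, and let $K$ index the variables occurring in it. By Cauchy–Binet, each monomial of $Q$ is $\prod_{k\in I}y_k$ for a set $I$ on which the $\xi_k$ are independent. For $s\in\mathbf R^K$ put
$$\varphi(s)=\log\max\{|Q(y)|:\ y\in\mathbf C^K,\ |y_k|\le e^{s_k}\}.$$
This function is convex by Hadamard's three-lines theorem. By Cauchy's estimates, it differs by a bounded amount from the maximum of $s(I)$ over the monomials of $Q$.

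Averaging over the monomials gives $\varphi(s)\ge\sum_k\pi_ks_k-O(1)$ with all $\pi_k>0$. Hence $\varphi(s)+\sum_ke^{-s_k}$ attains a minimum at some $s$. Put $w_k=e^{-s_k}$. Optimality and convexity give

$$\varphi(s')\ge\varphi(s)+w\cdot(s'-s)\qquad\text{for all }s'. \tag{10}$$

Taking $s'=s+t\mathbf 1_S$ with $t\to\infty$ shows that $w(S)$ is at most the rank of $(\xi_k)_{k\in S}$. So $w\in\mathcal P(K)$. Choose $k\in K$ by Lemma 5.

*Step 3: order of vanishing.* For each line $\lambda$ of $K$ through $k$ with $|\lambda|\ge3$, let $p$ be a heaviest point of $\lambda\setminus\{k\}$. If all other points of $\lambda\setminus\{k\}$ have weight at most $w_p/8$, mark those other points. Otherwise mark all of $\lambda\setminus\{k\}$. In either case the marked weight is at most $9w'(\lambda)$. So the set $U$ of marked points has $w(U)\le576$.

Let $y$ satisfy $|y_q|\le1/(8w_q)$ on $U$ and $|y_q|\le1/w_q$ elsewhere. Define $y^0$ by changing only the marked coordinates. On a line where $p$ is unmarked, set them to $\pm y_p$, with the signs required by $W_k$. On the other lines, set them to zero. Then $|y^0_q|\le1/(8w_q)$ on $U$, and $y^0$ extends to a point of $W_k$.

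At $y^0$, the submatrix defining $Q$ has corank at least $D_k$. So the polynomial $z\mapsto Q(y^0+z(y-y^0))$ vanishes to order at least $D_k$ at zero. For $|z|\le7/2$, its argument stays in the polydisc with radii $1/w_q$. The Schwarz lemma gives
$$|Q(y)|\le(2/7)^{D_k}e^{\varphi(s)}.$$
Maximize over $y$ and compare with (10) at $s'=s-(\log8)\mathbf 1_U$. This yields $D_k\log(7/2)\le576\log8$, so $D_k\le956$. □

For example, let $X$ be the set of patches of $m_0$ images. A convolutional layer with $L$ channels followed by global average pooling outputs $\mathbf A\,(f(\mathbf x_k))_k$. Here $f$ is a scalar ReLU SLFN with $L$ nodes and $\mathbf A$ is a fixed $m_0\times N$ matrix.

**Corollary 2.** Let $X$ be any set of distinct inputs and $\mathbf A$ any real $m_0\times N$ matrix. Put
$$\nu_L=\min_{S\subseteq X}\big(L\,r(S)+\operatorname{rank}\mathbf A_{X\setminus S}\big),$$
where the subscript selects columns. The outputs $\mathbf A(f(\mathbf x_k))_k$ attainable with $L$ ReLU nodes form a set of dimension between $\nu_L/1000$ and $\nu_L$. If $\nu_L=m_0$, then $O(L\log(n+1))$ nodes attain all of $\mathbf R^{m_0}$.

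*Proof.* By homogeneity, take the output weights to be $\pm1$. For each choice of signs we obtain a map (9), with forms $e_i\otimes\bar{\mathbf x}_k$ and coefficients $\pm\mathbf A_k/2$. Here $B=M(\mathbf 1)$, so $\nu_B=\nu$. By Lemma 1(a) and (c), $\nu=\nu_L$. Theorem 5 gives the first assertion.

If $\nu_L=m_0$, the columns indexed by some $L$ independent sets of inputs span $\mathbf R^{m_0}$. In any quotient of dimension $q$, the columns of one of these sets have rank at least $q/L$. Add nodes one at a time, applying Theorem 5 modulo the range of the Jacobian built so far. Each node lowers a positive corank $q$ by at least $\lceil q/(1000L)\rceil$. Since $m_0\le L(n+1)$, the corank reaches zero after $O(L\log(n+1))$ nodes. Double them as in Theorem 3. □

## 5 Conclusions

For activations with a break point, the count $N/(n+1)$ proposed for the GSLFN becomes correct on every set of distinct inputs, up to a factor of 20, once it is replaced by the density $\alpha$ and the nodes are chosen from the inputs. The same construction characterizes exact interpolation by all fully connected ReLU architectures up to a factor of 90 in width.

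Several points remain open. We have not controlled the sizes of the weights. We have not optimized the constants either, although collinear points, which need $2\alpha-1$ colors, show that the factor 20 in Theorem 1 cannot be lowered below 2. We do not know whether $\lceil\alpha\rceil$ hard-limit nodes always suffice in Theorem 2, or whether the logarithm in Corollary 2 can be removed.
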